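# How far can the enumeration of strategies be reduced? Rank dependent utility in random decision trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic decision theory; Rank dependent utility; Decision trees; Stochastic dominance; Average-case complexity

**Abstract.** This paper studies the exact optimization of rank dependent utility (RDU) in complete binary decision trees with $n$ leaves, independent uniform outcomes, and random probabilities of fixed precision. Such a tree has $2^{\sqrt n-1}$ pure strategies. We first show that, for linear utility and any continuous strictly increasing weighting function, the branch and bound procedure of Jeantet and Spanjaard makes $2^{\Omega(\sqrt n)}$ calls on almost every tree. We then show that on almost every tree only $2^{n^{1/4+o(1)}}$ strategies are stochastically undominated, that the exponent $1/4$ is exact, and that these strategies can be listed within the same bound. Finally, we prove that under the randomized Exponential Time Hypothesis no algorithm can lower this exponent, even on a constant fraction of the trees, if it must handle every increasing utility function. This holds for each fixed weighting function in a class containing $p^\gamma$ and Karmarkar's functions, for rational $\gamma\in(0,1)$.

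## 1. Introduction

An agent who plans under risk must choose among a number of strategies that grows very quickly with the horizon. For expected utility (EU), rolling back the decision tree removes the difficulty. For rank dependent utility [18] it does not, and Jeantet and Spanjaard [7] proved that finding an RDU-optimal strategy is NP-hard. They proposed a branch and bound procedure based on stochastic dominance and tested it on random complete binary trees. Its upper bound was usually within about 10% of the optimum, yet hard instances appeared on the largest trees.

NP-hardness says nothing about these random trees. We ask how much of the enumeration can be avoided on them, by this procedure or by any other. The answer depends on the following phenomenon.

**Example 1.** A fair coin leads to one of two decisions, each between two lotteries with two equally likely outcomes. The first decision offers $\{1,7\}$ or $\{4,6\}$. The second offers $\{2,8\}$ or $\{3,5\}$. Dominance settles neither decision. Yet the strategy with outcomes $\{1,3,5,7\}$ is dominated by the one with outcomes $\{2,4,6,8\}$.

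In a large random tree this effect eliminates nearly all strategies, but the branch and bound procedure does not benefit from it. We prove the following for the model of Section 2, in which probabilities are multiples of $1/D$ for a fixed $D\ge3$. The first three statements hold with probability tending to 1.

1. For linear utility and any continuous strictly increasing weighting function, the procedure of [7] makes $2^{\Omega(\sqrt n)}$ calls. If the slopes of the weighting function lie between two positive constants, every branching order needs $2^{\Omega(\sqrt n/\log n)}$ calls (Proposition 1).
2. There are $2^{O(n^{1/4}\log n)}$ undominated strategies, and they can be listed in that time (Proposition 2).
3. At least $2^{n^{1/4}/(\log n)^{O(1)}}$ strategies are each the unique optimum for some utility function, already under EU (Proposition 3).
4. Under the randomized Exponential Time Hypothesis, time $2^{n^{1/4}/(\log n)^{O(1)}}$ is necessary to solve even 1% of the trees for all utility functions. The weighting function can be fixed, for instance to $\sqrt p$ or to one of the Karmarkar functions tested in [7] (Proposition 4).

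Thus the exponent can be improved from $1/2$ to $1/4$ and, in the sense of statements 3 and 4, no further. In those two statements the tree is random, but the utility function is chosen afterwards.

Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 analyzes two solution methods, and Section 5 contains the lower bounds that match the better one. The longer proofs are in Appendix A.

## 2. Rank dependent utility and random decision trees

Each leaf $i$ of a decision tree has an outcome $x_i$. The *probability* $w_X$ of a node $X$ is the product of the probabilities on the path from the root to $X$. All strategies are pure, and we identify a strategy $\sigma$ with the set of leaves that it reaches. Its decumulative function is
$$G_\sigma(t)=\sum_{i\in\sigma,\;x_i>t}w_i .$$
Strategy $\sigma'$ *dominates* $\sigma$ if $G_{\sigma'}\ge G_\sigma$ everywhere. A strategy is *undominated* if no other strategy dominates it. Our outcomes are almost surely distinct, so dominance is a partial order on strategies.

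Let $x_{(1)}<\dots<x_{(n)}$ be the sorted outcomes. We call $[x_{(s)},x_{(s+1)}]$ *gap $s$*. Up to an additive constant, an increasing utility function $u$ is described by its increments $g_s=u(x_{(s+1)})-u(x_{(s)})>0$. Given a nondecreasing weighting function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$,
$$RDU(\sigma)=u(x_{(1)})+\sum_{s=1}^{n-1}g_s\,\varphi\big(G_\sigma(x_{(s)})\big).\tag{1}$$
Problem RDU-OPT asks for a strategy that maximizes (1). We denote the maximum by $RDU^*$. For outcomes in $[0,1]$ and $u(x)=x$, formula (1) equals $\int_0^1\varphi(G_\sigma(t))\,dt$.

**The random tree.** Fix an integer $D\ge3$. The tree $\mathcal T_h$ is complete and binary, with $h$ rounds, each consisting of a decision followed by a chance move. Each chance node has probabilities $(i/D,1-i/D)$, with $i$ uniform in $\{1,\dots,D-1\}$. Each outcome is uniform in $[0,1]$. All draws are independent. This formalizes the generator of [7, Section 4.4], with probabilities drawn to a fixed precision.

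A decision node has *level* $\ell$ if there are $4^\ell$ leaves below it, and leaves have level 0. A strategy reaches $2^{h-\ell}$ nodes of level $\ell$. For $\mathcal T_h$ we write
$$n=4^h,\qquad N=2^h=\sqrt n .$$
There are $2^{N-1}$ strategies. *With high probability* (w.h.p.) means with probability tending to 1 as $h\to\infty$. Constants may depend on $D$ and $\varphi$.

We shall use several times the fact that no strategy can make a sufficiently rare event likely.

**Lemma 1.** *For every $\beta>0$ there is $q(\beta)>0$ with the following property. Fix $\ell\ge0$, and mark the nodes of level $\ell$ whose subtree has a given property of probability at most $q(\beta)$. Then w.h.p., for every strategy, the marked nodes reached have total probability at most $\beta$, and form at most a fraction $\beta$ of the level-$\ell$ nodes reached.*

**Proof.** See Appendix A.1. □

## 3. Position of the paper

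The closest work is [7], which gives worst-case hardness and experiments. Its reduction constructs the tree, the utilities and the weighting function. Ours must work with a random tree and a fixed weighting function. Recent work on related criteria includes dynamic programming for a discretized surrogate [9] and general conditions for dynamic programming equations [21]. We know of no earlier asymptotic analysis of RDU-OPT on random trees.

Propagating sets of undominated solutions is classical [11]. Related methods have been used for RDU in decision trees [12] and for risk-averse search [14]. Our contribution to this method is its analysis. Beier and Vöcking [2], Röglin and Teng [19], and Moitra and O'Donnell [10] bound the expected number of Pareto optima for a fixed number of random linear objectives. For $d$ such objectives, the bound of [10] is $n^{2d}$ times a factor depending on $d$ and on the densities. These results do not apply here, because stochastic dominance involves $n-1$ strongly dependent objectives.

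Several ideas in our proofs come from elsewhere. Shifting the coordinates of a solution and counting preimages is the idea of Ta-Shma's proof of the isolation lemma [22]. We adapt it to a partial order. The recursion in Lemma 2 is the one that Pearl [13] studied for random game trees. Lower bounds for branch and bound on random inputs go back at least to Chvátal [4]. The hardness of orienting edges of two different weights is known [1], and our routing step uses standard ball growing [8,15]. Geometrically increasing utilities already appear in the reduction of [7].

## 4. Two approaches for computing RDU in a random tree

### 4.1. Implicit enumeration

A *box* is the set of strategies that take prescribed edges at some decision nodes, whenever they reach those nodes. The bound $ev$ of [7] is the RDU value of the upper envelope $\max_\sigma G_\sigma$ over the box. Algorithm 1 of [7] fixes the reached decisions in order of increasing depth. It explores a box whenever $ev$ exceeds the best value found so far.

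With any other branching order, the search still ends with a family of boxes that covers all strategies and in which every box satisfies $ev\le RDU^*$. We call such a family a *certificate*.

**Proposition 1.** *Let $u(x)=x$. The following hold w.h.p. in $\mathcal T_h$.*

*(i) If $\varphi$ is continuous and strictly increasing, Algorithm 1 of [7] makes $2^{\Omega(\sqrt n)}$ calls, even if it is initialized with $RDU^*$.*

*(ii) If all difference quotients of $\varphi$ lie in $[c,c']$, with $0<c\le c'<\infty$, every certificate has $2^{\Omega(\sqrt n/\log n)}$ boxes.*

Both parts apply to EU, for which rolling back takes linear time. The obstacle therefore lies in the bound $ev$.

Given $\eta>0$, call a level-1 node a *conflict* if the decumulative functions $G,G'$ of its two lotteries satisfy $\int(G-G')^+\ge\eta$ and $\int(G'-G)^+\ge\eta$.

**Lemma 2.** *There are constants $\eta,\alpha>0$ such that w.h.p. every strategy reaches at least $\alpha N$ conflicts, of total probability at least $\alpha$.*

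**Proof.** See Appendix A.2. □

**Proof of Proposition 1.** Let $\sigma^*$ be optimal. For a level-1 node $X$ reached by $\sigma^*$, let $d_X$ be the decumulative function of the rejected lottery minus that of the chosen one.

(i) Fix the decisions of levels at least 2 as in $\sigma^*$. The envelope of this box is $G_{\sigma^*}+e$, where $e=\sum_Xw_Xd_X^+$. Put $a=\alpha\eta/2$. Lemma 2 gives $\int e\ge2a$. Since $e\le1$, we have $e\ge a$ on a set of measure at least $a$. Hence $ev\ge RDU^*+a'$, where
$$a'=a\min_{0\le p\le1-a}\big(\varphi(p+a)-\varphi(p)\big)>0 .$$

Choose $\rho\in(0,1)$ such that $|p-p'|\le\rho$ implies $|\varphi(p)-\varphi(p')|<a'$. Among the $N/4$ level-2 nodes reached by $\sigma^*$, the $\lfloor\rho N/4\rfloor$ least probable have total probability at most $\rho$. Reversing any subset of these decisions changes the envelope by at most $\rho$ at each point.

We obtain $2^{\lfloor\rho N/4\rfloor}$ boxes with $ev>RDU^*$. They are nodes of the enumeration tree, since branching is by depth. Their ancestors have bounds at least as large, so all of them are explored.

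(ii) All node probabilities lie in $[D^{-h},1]$. Hence $\sigma^*$ reaches $J=\Omega(N/h)$ conflicts whose probabilities lie in a common interval $[w,2w]$. Reversing subsets of these decisions gives a cube $\{0,1\}^J$ of strategies. A box that meets this cube meets it in a subcube.

Put $\rho=c\eta/(8c')$. Suppose that a box of the certificate contains a point with at most $2\rho J$ reversals, and let $F$ be the set of its free coordinates. The reversals that it prescribes cost at most $c'\cdot2w\cdot2\rho J$. The free coordinates add $\sum_{X\in F}w_Xd_X^+$ to the envelope. Therefore
$$RDU^*\ge ev\ge RDU^*-4c'w\rho J+c\eta w|F|,$$
and $|F|\le J/2$.

Now reverse each coordinate independently with probability $\rho$. By Markov's inequality, there are at most $2\rho J$ reversals with probability at least $1/2$. Each box containing such a point has probability at most $(1-\rho)^{J/2}$. Thus there are at least $\frac12(1-\rho)^{-J/2}$ boxes. □

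### 4.2. Rolling back the undominated strategies

Every substrategy of an undominated strategy is undominated in its subtree, since otherwise it could be replaced by a dominating one. The undominated strategies can therefore be computed from the leaves upwards:

- at a decision node, take the union of the lists of the two children;
- at a chance node, combine each strategy of one list with each strategy of the other;
- in both cases, discard the dominated candidates.

If no final list has more than $B$ elements, this takes time $B^4\,\mathrm{poly}(n)$ for probabilities of polynomial bit length. The list at the root contains an optimal strategy for every criterion compatible with stochastic dominance. The next bound on $B$ requires neither a complete tree nor random probabilities.

**Proposition 2.** *Consider any binary decision tree with $n$ leaves, in which every strategy reaches at most $N$ leaves and all leaf probabilities are positive multiples of $1/Q$. Draw the outcomes independently from a common continuous distribution. With probability at least $1-3/n$, every subtree has at most*
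$$B=n^2(Q+1)\exp\!\Big(2\sqrt{3N\ln n\,\ln(Q+1)}\Big)$$
*undominated strategies. In particular, w.h.p. the undominated strategies of $\mathcal T_h$ can be listed in time $2^{O(n^{1/4}\log n)}$.*

**Proof.** Dominance depends on the outcomes only through their order. We may thus assume that they are exponential with mean 1. Put $L=3\ln n$, let $m$ be a positive integer, and put $\delta=L/m$.

For a strategy $\sigma$, let $A_\sigma$ be the set of vectors $x\in[0,L)^n$ at which $\sigma$ is undominated. Let $A'_\sigma=A_\sigma+\delta\mathbf 1_\sigma$ be the set obtained by raising the outcomes of $\sigma$ by $\delta$. The form of the exponential density gives
$$\Pr(A_\sigma)=e^{\delta|\sigma|}\Pr(A'_\sigma)\le e^{\delta N}\Pr(A'_\sigma).\tag{2}$$

For $y\in[0,L+\delta)^n$, the *histogram* of $\sigma$ at $y$ lists the probabilities that $\sigma$ gives to the intervals $[j\delta,(j+1)\delta)$, $0\le j\le m$. These are multiples of $1/Q$ with a fixed sum, so there are at most $(Q+1)^m$ histograms.

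We claim that if $y\in A'_\sigma$, then no other strategy $\sigma'$ has the same histogram as $\sigma$ at $y$. Suppose that one does. Then $\sigma\setminus\sigma'$ and $\sigma'\setminus\sigma$ give the same probability to each interval. Return to $x=y-\delta\mathbf 1_\sigma$. The leaves of $\sigma'\setminus\sigma$ stay where they are, while each leaf of $\sigma\setminus\sigma'$ falls below its interval. The common leaves contribute equally to both strategies. So $\sigma'$ dominates $\sigma$ at $x$, contradicting $x\in A_\sigma$.

Each $y$ therefore belongs to at most $(Q+1)^m$ of the sets $A'_\sigma$. Summing (2) and taking $m=\lceil\sqrt{NL/\ln(Q+1)}\,\rceil$ gives
$$\sum_\sigma\Pr(A_\sigma)\le e^{NL/m}(Q+1)^m\le B/n^2 .$$

The same argument applies in each subtree, keeping the original leaf probabilities. Some outcome is at least $L$ with probability at most $n^{-2}$. Markov's inequality and a union bound over fewer than $2n$ subtrees prove the first assertion. For $\mathcal T_h$, condition on the probabilities and take $N=\sqrt n$ and $Q=D^h$. □

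Some restriction on the probabilities is necessary.

**Example 2.** Let chance select one of $n/4$ decisions, the $i$th with probability $w_i$ proportional to $4^{-i}$. Each decision is between two lotteries with two equally likely random outcomes. With probability $1/3$, neither lottery dominates the other. A deficit of $w_i/2$ at some threshold cannot be compensated by later decisions, whose total probability is below $w_i/3$. Hence every combination of locally undominated choices is undominated, and w.h.p. there are $2^{\Omega(n)}$ of them.

## 5. Lower bounds on almost every tree

In this section we assume that, for some rational $c\in(0,1]$,
$$\varphi(p')-\varphi(p)\ge c\,(p'-p)\qquad(0\le p\le p'\le1).\tag{3}$$

### 5.1. Switches

We look for many decisions that a utility function can control individually while it freezes all the others.

The *champion* of a node is the best outcome below it. The *greedy strategy* $\sigma_0$ always moves to the child with the better champion. Fix a rational $\varepsilon\in(0,1/4]$ and put
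$$I^-=[1-3\varepsilon,1-2\varepsilon),\qquad I^+=[1-2\varepsilon,1-\varepsilon).$$
Divide $I^+$ into $\lceil h\sqrt N\rceil$ equal half-open *windows*. A decision node *hits* a window if $\sigma_0$ reaches the node and the champions of both its children lie in that window.

A *switch of size* $\kappa\in\{1,2\}$ is a level-1 node reached by $\sigma_0$ whose lotteries are
$$\big(\tfrac\kappa D,b;\;1-\tfrac\kappa D,a\big)\quad\text{and}\quad\big(\tfrac\kappa D,b';\;1-\tfrac\kappa D,a'\big),\qquad b<b'<a'<a,$$
where $b,b'\in I^-$, and $a,a'$ lie in a common window that no other node hits. We call $b,b'$ its *low outcomes*. The greedy strategy takes the first lottery, and *flipping* the switch means taking the second.

**Lemma 3.** *Let $K=\lfloor\sqrt N/h^{D+1}\rfloor$. A polynomial-time procedure finds w.h.p. $K$ switches of each size, all with the same probability $w=O(h^{D-1}/N)$. Conditionally on success, their $2K$ pairs of low outcomes are independent, and each is distributed as two independent uniform points of $I^-$, sorted.*

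**Proof.** See Appendix A.3. □

Put $\tau=w/D\ge D^{-h}$ and $M=\lceil8nD^{2h}/c\rceil$. Let $\mathcal S$ be a set of these switches. A gap is *inner* if it lies in $[a'_j,a_j]$ for some $j\in\mathcal S$. For $z\in\{0,1\}^{\mathcal S}$, let $\sigma_z$ be obtained from $\sigma_0$ by flipping the switches with $z_j=1$.

**Lemma 4.** *Suppose that $1\le g_s\le M^s$ for inner gaps and $g_s=M^s$ for all other gaps. Then every RDU-optimal strategy is of the form $\sigma_z$.*

**Proof.** Any other strategy $\sigma$ disagrees with $\sigma_0$ at a node $X\notin\mathcal S$ reached by both. Let $y'<y$ be the champions of the children of $X$. The closed intervals $[a'_j,a_j]$ are disjoint. None of them contains $[y',y]$, because $X$ does not hit the window of a switch in $\mathcal S$. Hence some gap $s$ in $[y',y]$ is not inner.

Replace the substrategy of $\sigma$ at $X$ by the greedy one. The old substrategy has no outcome above $y'$, and the new one reaches $y$. The decumulative function therefore rises by at least $D^{-h}$ at gap $s$, and falls at no higher gap. By (1) and (3), RDU increases by at least
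$$cD^{-h}M^s-\sum_{r<s}M^r>0 .\qquad\square$$

### 5.2. The number of strategies that must be kept

**Proposition 3.** *Assume (3). W.h.p., $\mathcal T_h$ has at least $2^{2K}=2^{\Omega(n^{1/4}/(\log n)^{D+1})}$ strategies each of which is the unique RDU-optimal strategy for some increasing utility function.*

**Proof.** Take any subset $\mathcal S$ of the $2K$ switches. Set $g_s=1$ on inner gaps and $g_s=M^s$ elsewhere. Flipping a switch of $\mathcal S$ gains at least $c\tau M>n$ between its low outcomes, and loses less than $n$ on its inner gaps. By Lemma 4, the unique optimum flips exactly the switches of $\mathcal S$. □

A unique optimum is undominated. Propositions 2 and 3 thus show that **w.h.p. $\mathcal T_h$ has $2^{n^{1/4+o(1)}}$ undominated strategies.**

### 5.3. A lower bound for all algorithms

Proposition 3 does not imply that optimization is hard, since it also holds for EU. Hardness requires some curvature of $\varphi$. We call $\varphi$ *admissible* if, for some rationals $c,p_0\in(0,1]$:

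- condition (3) holds;
- $\varphi(p)+cp^2/2$ is concave on $[0,p_0]$;
- for rational $p$, the value $\varphi(p)$ can be computed to $t$ bits in time polynomial in $t$ and the length of $p$.

For rational $\gamma\in(0,1)$, both $p^\gamma$ and Karmarkar's function $p^\gamma/(p^\gamma+(1-p)^\gamma)$ are admissible. Their derivatives are at least $\gamma/4$, and their second derivatives tend to $-\infty$ at 0.

An algorithm receives the tree, its probabilities and the utilities of its leaves. We say that it *solves* a tree if it returns an optimal strategy, with probability at least $2/3$, for every increasing utility function whose values at the leaves are integers of $O(n\log n)$ bits.

The *randomized Exponential Time Hypothesis* states that, for some $\zeta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\zeta v})$ (see [5] for the deterministic version).

**Proposition 4.** *Assume the randomized Exponential Time Hypothesis. Fix an admissible $\varphi$ and a constant $\rho>0$. No algorithm with running time*
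$$2^{o\left(n^{1/4}/(\log n)^{D+5}\right)}$$
*solves $\mathcal T_h$ with probability at least $\rho$ for all large $h$.*

**Proof.** The low outcomes of the switches define a random graph. We embed a hard orientation problem in this graph and enforce its constraints through the utility function (see Appendix A.4). □

For comparison, Proposition 2 solves almost every tree with $2^{O(n^{1/4}\log n)}$ operations and comparisons of RDU values. For an admissible function such as $(3p-p^2)/2$, each comparison takes polynomial time, so the two bounds match in bit complexity up to logarithmic factors in the exponent.

## 6. Conclusion

On random complete trees with probabilities of fixed precision, the branch and bound procedure of [7] keeps the exponent $1/2$ of exhaustive enumeration, for linear utility and continuous strictly increasing weighting. Comparing whole substrategies by stochastic dominance lowers it to $1/4$. This is unconditionally the right exponent for the number of undominated strategies. Under the randomized Exponential Time Hypothesis, it cannot be lowered for optimization with an admissible weighting function and an arbitrary utility function.

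The results are asymptotic and do not predict which method is faster at the heights tested in [7]. Two questions remain open. First, the utility functions of Section 5 are very steep and depend on the tree, so RDU-OPT could be much easier on average for $u(x)=x$. Second, Proposition 4 does not cover convex weighting functions such as $p^2$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $\theta=1-1/D$. Consider a complete alternating tree with arbitrary fixed probabilities in $[1/D,\theta]$, whose leaves are marked independently with probability at most $q$. The *value* of a node is the largest probability of reaching a marked leaf from it.

Let $Z$ be the value of a node whose subtree has $r$ layers of chance nodes. The Efron–Stein inequality [3, Theorem 3.1] states that
$$\operatorname{Var}Z\le\sum_i\mathbb E\big[((Z-Z^{(i)})^+)^2\big],$$
where $Z^{(i)}$ is obtained by redrawing mark $i$. Fix a maximizing strategy. Redrawing mark $i$ can lower $Z$ only if this strategy reaches $i$, and then by at most the probability of $i$ within the subtree. These probabilities sum to 1 and are at most $\theta^r$. Hence $\operatorname{Var}Z\le\theta^r$.

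Let $\mu_r$ be the supremum, over the fixed probabilities, of the expected value of a tree with $r$ rounds. Each child of its root has expected value at most $\mu_{r-1}$ and standard deviation at most $\theta^{r/2}$. Thus $\mu_r\le\mu_{r-1}+2\theta^{r/2}$. Also, $\mu_r\le4^rq$.

Choose $r_0$ with $\sum_{r>r_0}2\theta^{r/2}\le\beta/4$, and set $q=4^{-r_0}\beta/4$. Then $\mu_r\le\beta/2$ for all $r$. By Chebyshev's inequality, the value of the root exceeds $\beta$ with probability at most $4\theta^r/\beta^2$.

Apply this to $\mathcal T_h$ cut at level $\ell$. The true probabilities above that level give the first assertion. Replacing them all by $1/2$ gives the second. □

### A.2. Proof of Lemma 2

Consider a level-1 node with lotteries $A$ and $B$, and list its four outcomes from best to worst. The six patterns are equally likely.

- In $AABB$ and $BBAA$, one lottery dominates the other.
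- In $ABBA$ and $BAAB$, neither does.
- In $ABAB$, there is dominance exactly when the better outcome of $A$ is at least as probable as that of $B$. This has probability $\frac12+\frac1{2(D-1)}\le\frac34$. Pattern $BABA$ is symmetric.

Dominance thus has probability at most $7/12$. For a small enough constant $\eta>0$, the node fails to be a conflict with probability $q_1\le0.6$.

Mark a level-$\ell$ node if some substrategy from it reaches no conflict, and let $q_\ell$ be the probability of being marked. As long as $q_\ell\le0.6$,
$$q_{\ell+1}=1-(1-q_\ell^2)^2\le0.984\,q_\ell .$$
Fix $\ell$ with $q_\ell\le q(1/2)$. By Lemma 1, w.h.p. every strategy reaches at least $2^{h-\ell-1}$ unmarked nodes of level $\ell$, of total probability at least $1/2$. From each of them it reaches a conflict, with conditional probability at least $D^{-\ell}$. Take $\alpha=D^{-\ell}/2$. □

### A.3. Proof of Lemma 3

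Let $\delta$ be the length of a window, so that $N\delta^2=O(h^{-2})$.

**Few windows are hit.** Whether $\sigma_0$ reaches a level-$\ell$ node depends on the subtree of that node only through its champion $y$. Let $r(y)$ be the conditional probability that it does. The function $r$ is nondecreasing, and its mean is $2^{\ell-h}$ by symmetry. Since $\Pr(y\ge1-\varepsilon)\ge\varepsilon$, we have $r(y)\le2^{\ell-h}/\varepsilon$ for $y\le1-\varepsilon$.

On $[0,1-\varepsilon]$, the maximum of $j$ uniform variables has density at most $j(1-\varepsilon)^{j-1}\le1/\varepsilon$. The expected number of nodes hitting a given window is therefore at most
$$\sum_{\ell=1}^h4^{h-\ell}\,\frac{2^{\ell-h}}{\varepsilon}\Big(\frac\delta\varepsilon\Big)^2\le\frac{N\delta^2}{\varepsilon^3}=o(1).$$
By Markov's inequality, w.h.p. at most half of the windows are hit.

**First exposure.** Of two sibling level-1 nodes, call *spare* the one with the smaller champion. Reveal which nodes are spare, all outcomes below the other level-1 nodes, and all probabilities above level 1. This determines which decision nodes $\sigma_0$ reaches, and which windows are hit by nodes that are not spare. Call the remaining windows *free*.

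Conditionally on this information, the spare nodes are independent. The outcomes below a spare node are independent and uniform on $[0,y]$, where its *ceiling* $y$ is the champion of its sibling.

Fix $\ell\ge2$ with $(1-\varepsilon)^{4^\ell}\le q(1/2)$. By Lemma 1, w.h.p. $\sigma_0$ reaches $\Omega(N)$ level-$\ell$ nodes with champion at least $1-\varepsilon$. From each, it follows the path to the champion, and so reaches a spare node with ceiling at least $1-\varepsilon$.

The probability of a level-1 node is a product of $h-1$ factors taken from $D-1$ values, so it has at most $h^{D-1}$ possible values. We can thus select a set $\mathcal X$ of $\Omega(N/h^{D-1})$ reached spare nodes with ceilings at least $1-\varepsilon$ and a common probability $w\le1/|\mathcal X|$. From now on, condition on revealed information for which $\mathcal X$ exists and at least half of the windows are free.

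**Second exposure.** Call $X\in\mathcal X$ a *candidate* if its lotteries have the form required of a switch, with $b,b'\in I^-$ and $a,a'$ in a common free window. The joint density of its outcomes is at least 1 on $[0,1-\varepsilon]^4$. It is therefore a candidate of size $\kappa$ with probability at least
$$(D-1)^{-2}\cdot\frac{\varepsilon\delta}2\cdot\frac{\varepsilon^2}2 .$$
The number of candidates of size $\kappa$ is a sum of independent indicators with mean $\mu=\Omega(\sqrt N/h^D)$. W.h.p. it is at least $\mu/2$.

A candidate is a switch unless another spare node hits its window. A spare node hits a given window with probability at most $16\delta^2$: its ceiling must be at least $1/2$, and then the champions of its children have densities at most 4. By independence, the expected number of candidates lost is $O(\mu N\delta^2)=o(\mu)$. W.h.p., at least $\mu/4\ge K$ remain. We return the leftmost $K$ of each size.

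Finally, condition on the set of candidates and on everything except their low outcomes. This determines the selection, because hits depend only on champions. The pairs $(b,b')$ remain independent and uniform on $\{(b,b')\in(I^-)^2:b<b'\}$. □

### A.4. Proof of Proposition 4

Choose $\varepsilon\le\min\{1/4,\ q(p_0/2)/3\}$. By Lemma 1, w.h.p.
$$G_\sigma(1-3\varepsilon)\le p_0/2\quad\text{for every strategy }\sigma.\tag{4}$$
Put $m=\lfloor K/h^2\rfloor$ and $k_h=\lfloor m/h^2\rfloor=\Theta(n^{1/4}/h^{D+5})$.

We reduce from 1-in-3-SAT [20].

INSTANCE: $k$ clauses of three literals each.
QUESTION: is there an assignment that makes exactly one literal true in each clause?

A disjunction $x\vee y\vee z$ is expressed by the three clauses $(\bar x,e_1,e_2)$, $(y,e_2,e_3)$, $(\bar z,e_3,e_4)$, with new variables $e_i$. By the sparsification lemma [6], the hypothesis therefore excludes a bounded-error algorithm with running time $2^{o(k)}$. Assume that $k\le k_h$.

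**Step 1: an orientation problem.** We build a multigraph $H$ whose edges have sizes and whose vertices have targets. An orientation is *balanced* if each vertex receives edges of total size equal to its target.

For each clause $C$, create $C^+$ with target 1 and $C^-$ with target 2. For a variable with $d$ occurrences, indexed modulo $d$, create vertices $v_i,\bar v_i$ with target 2, and the following edges:

- $v_i\bar v_i$, of size 2;
- $v_i\bar v_{i+1}$, of size 1;
- $v_iC^+$ and $\bar v_iC^-$, of size 1, if occurrence $i$ is a positive literal of $C$. For a negative literal, exchange $C^+$ and $C^-$.

In a balanced orientation, each $v_i$ or $\bar v_i$ receives either its edge of size 2 alone or its two edges of size 1. If $v_i$ receives its edge of size 2, then $\bar v_{i+1}$ receives the edge $v_i\bar v_{i+1}$, so $v_{i+1}$ receives its own edge of size 2.

A variable thus has two consistent states: all its edges of size 2 point to the $v_i$ (true), or all point to the $\bar v_i$ (false). A true literal of $C$ sends one unit to $C^+$, and a false literal sends one unit to $C^-$. Hence $H$ has a balanced orientation if and only if the instance is satisfiable.

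The graph has $8k$ vertices of degree 3 and $12k$ edges. Its sizes and its targets both sum to $15k$. We may subdivide an edge of size $\kappa$ into a path with edges of size $\kappa$ and internal targets $\kappa$. A balanced orientation directs the whole path one way, so both the equivalence and the equality of the two sums are preserved.

**Step 2: embedding $H$ in the tree.** Divide $I^-$ into $2m$ equal cells. Call the lower $m$ cells *relays* and the others *ports*. View each switch of Lemma 3 as an edge joining the cells of its low outcomes. For each size, this gives $K$ independent random edges. W.h.p., for both sizes:

(a) any two disjoint sets of at least $m/10$ relays are joined by an edge;

(b) each port has at least $h^2/4$ edges to relays.

Indeed, (a) fails with probability at most $2\cdot4^me^{-K/200}$. In (b) the mean is $K/(2m)\ge h^2/2$, so Chernoff's bound gives a failure probability of at most $2me^{-h^2/16}$. Both properties can be checked without revealing the relay ends of the port–relay edges. We keep these ends hidden for now.

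Fix a size and a set $U$ of at most $m/10$ relays, and consider the graph of that size on the other relays. Put $r=\lceil\log_2m\rceil$. Call a relay *good* if its ball of radius $r$ contains at least $m/10$ relays. By (a), any two good relays are at distance at most $2r+1$.

We claim that at least $m/2$ relays are good. While some undeleted relay is not good, grow a ball around it in the undeleted graph until its outer boundary is no larger than the ball. This happens by radius $r$, so the ball has fewer than $m/10$ relays. Delete the ball and its boundary.

Suppose that the union of the balls reaches size $m/10$. When this first happens, fewer than $2m/5$ relays have been deleted. At least $m/2$ remaining relays then have no edge to that union, contradicting (a). So fewer than $m/5$ relays are ever deleted, and the claim follows.

Give each vertex of $H$ three consecutive ports, one for each incident edge, with an edge of size 1 at the lowest port. Process the edges of $H$ in turn, letting $U$ be the set of relays already used. For an edge of size $\kappa$, reveal the relay ends of the size-$\kappa$ edges at its two ports. Except with probability at most $2\cdot2^{-h^2/4}$, each port has an edge to a good relay. Join these two relays by a shortest path of size-$\kappa$ edges through relays outside $U$.

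In total we use at most $12k(2r+2)\le m/10$ relays and $24k\le m$ ports, for large $h$. The procedure therefore succeeds w.h.p.

Let $\mathcal S$ be the set of switches used. Their low outcomes form *groups* lying in disjoint intervals: a pair for each relay used, and a triple for each vertex of $H$. Give each group the target of the corresponding vertex in the subdivided graph. Strategy $\sigma_z$ selects one low outcome of each switch, which we read as the head of that edge. Thus the instance is satisfiable if and only if some $z$ is *balanced*, meaning that the sizes selected in each group sum to its target.

**Step 3: allowed loads.** Call a gap *low* if it lies between the smallest and the largest low outcome of $\mathcal S$. For a low gap $s$, let $\Lambda_s(z)$ be the total size of the selected low outcomes above it. Let $T_s$ be the sum of the targets of the groups entirely above it. Define the *allowed* values of $\Lambda_s$ as follows.

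| Type | Position of gap $s$ | Allowed values |
|---|---|---|
| 1 | between two groups | $T_s$ |
| 2 | between the two highest members of a group, the highest having size $\kappa$ | $T_s,\ T_s+\kappa$ |
| 3 | between the two lowest members of a triple with target $t$ | $T_s+t-1,\ T_s+t$ |

If $z$ is balanced, all loads are allowed. For type 3, this uses the fact that the lowest member has size 1. Conversely, allowed loads at the gaps of type 1 force every group except the lowest to meet its target. The lowest then meets its target too, because sizes and targets have the same sum. All loads and allowed values lie in $[0,4K]$.

At a low gap,
$$G_{\sigma_z}(x_{(s)})=B_s+\tau\Lambda_s(z),$$
where $B_s$ does not depend on $z$. We have $B_s\ge\tau$, because the better outcome at each switch lies above the gap. By (4), $B_s\le p_0/2$. Moreover, $\tau(4K+1)=o(1)$. Hence
$$f_s(i)=\varphi(B_s+\tau i)$$
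is increasing on the integers $-1\le i\le4K+1$, with second differences at most $-c\tau^2$.

For type 1, let $\lambda_s=(f_s(T_s+1)-f_s(T_s-1))/2$. For types 2 and 3, let $\lambda_s$ be the slope of the chord of $f_s$ through the two allowed values. Then $0<\lambda_s\le1$. The function $\psi_s(i)=f_s(i)-\lambda_si$ has three properties:

- it is constant on the allowed values;
- for types 1 and 3, it is smaller by at least $c\tau^2/2$ at every other integer of $[0,4K]$;
- it varies by at most $1+4K\le n$ on $[0,4K]$.

**Step 4: the utility function.** Set $g_s=M^s$ on every gap that is not inner. For $j\in\mathcal S$, of size $\kappa_j$, put
$$\Delta_j=\sum_{s\text{ in }[a'_j,a_j]}\Big[\varphi\big(G_{\sigma_0}(x_{(s)})\big)-\varphi\big(G_{\sigma_0}(x_{(s)})-(D-\kappa_j)\tau\big)\Big]\ \ge\ c\tau .$$
Give every gap in $[a'_j,a_j]$ the increment
$$\gamma_j=\frac{\kappa_j}{\Delta_j}\sum_{s\text{ in }[b_j,b'_j]}M^s\lambda_s .$$
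If $s_j$ is the highest gap in $[b_j,b'_j]$, then $0<\gamma_j\le4M^{s_j}/(c\tau)\le M^{s_j+1}/2$.

Flipping $j$ raises $\Lambda_s$ by $\kappa_j$ on the gaps of $[b_j,b'_j]$. On the gaps of $[a'_j,a_j]$ it loses exactly $\gamma_j\Delta_j$, whatever the other switches do. It changes nothing else. Therefore
$$RDU(\sigma_z)=\text{constant}+\sum_{s\text{ low}}M^s\,\psi_s(\Lambda_s(z)).\tag{5}$$

Suppose that $z^*$ is balanced and $z$ is not. Let $s$ be the highest low gap at which $\Lambda_s(z)$ is not allowed. The groups entirely above $s$ carry total load $T_s$, so $s$ is not of type 2. The terms of (5) above $s$ agree for $z$ and $z^*$. Hence
$$RDU(\sigma_{z^*})-RDU(\sigma_z)\ \ge\ \frac{c\tau^2}2M^s-n\sum_{r<s}M^r\ \ge\ 4nM^{s-1}-2nM^{s-1}\ \ge\ 2n .$$

Now replace each $\gamma_j$ by a positive integer at distance at most 1 from it. This changes the difference between the values of any two strategies by less than $n$. The inner gaps of $j$ have indices above $s_j$, so Lemma 4 applies to the rounded increments. Consequently, if the instance is satisfiable, every optimal strategy is $\sigma_z$ for a balanced $z$.

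With $u(x_{(1)})=0$, the utilities are integers of $O(n\log M)=O(n\log n)$ bits. Admissibility and the bound $\Delta_j\ge c\tau$ allow them to be computed in polynomial time.

**Step 5: conclusion.** Suppose that an algorithm as in the statement exists. Given an instance with $k$ clauses, take the least sufficiently large $h$ with $k_h\ge k$, so that $k_h=O(k)$. Draw $\mathcal T_h$. The construction only compares outcomes with each other and with rationals of $O(h)$ bits, so $O(h)$ random bits per outcome suffice w.h.p.

Construct $u$, run the algorithm, and accept only if it returns $\sigma_z$ with $z$ balanced. An unsatisfiable instance is never accepted. A satisfiable one is accepted with probability at least $\frac23(\rho-o(1))$, since the algorithm must handle every utility function on the trees that it solves. A constant number of repetitions decides 1-in-3-SAT with bounded error in time $2^{o(k)}$, contradicting the hypothesis. □
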